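# Preference recovery with income effects: misperceived prices, expansion paths, and money pumps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a consumer who equates his marginal rates of substitution to misperceived relative prices while spending his true budget. His preferences are smooth and strictly convex, and all goods are strictly normal. Relative prices and income are continuously distributed. Perceived prices are suitably dispersed and are independent of income given true prices, but may depend on true prices in an unknown way. When income ranges over all positive values, we show that the joint distribution of prices and purchases identifies the consumer's income expansion paths on the observed region. If perceived and true relative prices also have the same distribution, his marginal rates of substitution are identified there, by the only assignment of prices to paths that is free of money pumps. With three or more goods and generic preferences, the same conclusion holds without the equal-distribution assumption and with any interval of incomes. We give an estimator that is consistent over compact classes of preferences when income is independent of true and perceived prices.

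## 1 Introduction

Welfare analysis for a consumer who makes mistakes requires us to separate what he wants from what he gets wrong. Lanier, Polisson, and Quah (2024), henceforth LPQ, show how to do this when utility is quasilinear and perceived prices have the same distribution as true prices. In that case the cheapest rearrangement of the observed purchases across the observed prices undoes the consumer's mistakes. This paper asks whether preferences can still be recovered when there are income effects, and whether the assumption on distributions is needed.

An example shows the difficulty. A consumer has utility $x_1^4x_2$ and an income of either 68 or 136. Prices alternate between $(1,2)$ and $(2,1)$, and he is always one period behind. Facing $(1,2)$, he perceives $(2,1)$ and buys $(34,17)$ or $(68,34)$. Facing $(2,1)$, he perceives $(1,2)$ and buys $(32,4)$ or $(64,8)$. The cheapest rearrangement assigns $(1,2)$ to the two large bundles and $(2,1)$ to the two small ones. It sorts purchases by income and gets half of the perceived prices wrong.

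The remedy is to assign prices to whole income expansion paths. Here these are the rays through $(2,1)$ and $(8,1)$. Assigning $(1,2)$ to the first ray and $(2,1)$ to the second creates a revealed preference cycle between $(34,17)$ and $(48,6)$. Only the correct assignment survives.

In general, however, expansion paths are not observed. When perceptions are random, each budget produces a cloud of purchases. Nothing in the data says which purchase at a high income shares its perceived prices with a given purchase at a low income.

### 1.1 Expansion paths

Following Gabaix (2014), we suppose that a consumer with income $w$ who faces prices $p$ and perceives relative prices $q$ buys the bundle $x$ satisfying

$$\nabla U(x)\ \text{ is proportional to }\ q,\qquad p\cdot x=w. \tag{1}$$

The researcher sees only the joint distribution of $(p,x)$. We maintain that $U$ is smooth and strictly quasiconcave with strictly normal goods, that $q$ is independent of $w$ given $p$, and that prices, incomes, and perceptions are dispersed in the sense of Section 2. The distribution of $q$ given $p$ is unknown.

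Our main result (Theorem 3.1) says that if income ranges over $(0,\infty)$, then the data determine the expansion path through every observed bundle. The result holds for any number of goods and needs no rank or genericity condition. It works because true prices tilt the budget plane, and the density of purchases on that plane depends on the angle at which expansion paths cross it.

### 1.2 Money pumps and preference recovery

Suppose also that perceived and true relative prices have the same distribution. We show that exactly one assignment of this distribution to the expansion paths is free of money pumps (Proposition 4.1). Marginal rates of substitution and perceived prices are therefore identified (Theorem 4.1). The same is true if perceptions are instead calibrated, as Bayesian posterior means are.

### 1.3 Biased perceptions

Both assumptions exclude a consumer who, for instance, always underestimates a sales tax. With quasilinear or homothetic utility, such a bias cannot be told apart from a taste for the taxed good.

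These cases are exceptional. With at least three goods, a generic utility function is identified on the observed region whatever the bias, and any interval of incomes suffices (Theorem 5.1 and Proposition 5.1). The reason is that the prices attached to the paths must satisfy Slutsky symmetry at every income at once.

### 1.4 Related Literature

**Misperceived prices.** The closest result is that of LPQ. Our theorems do not contain theirs, since quasilinear utility is not strictly normal and they need neither smoothness nor income variation. Related models appear in Chetty, Looney, and Kroft (2009) and Gabaix (2014). Lu and Wang (2026) study rule (1) with CES preferences.

Aguiar and Kashaev (2021) test utility maximization under a centering condition on misperception. Quah and Tserenjigmid (2026) use a different budget rule and finite data, and show that misperceptions which are correct on average can explain almost any dataset. Identification under limited attention in discrete choice is studied by Abaluck and Adams-Prassl (2021) and Kristensen and Zhu (2026).

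**Preference recovery.** Mas-Colell (1977) recovers preferences from exact demand. Chen, Lanier, and Quah (2024) show that standard loss functions usually select no best-fitting utility function when data are inconsistent. Blundell, Browning, and Crawford (2003) apply revealed preference along estimated expansion paths.

With two goods, our paths can be read from conditional quantiles, as in Matzkin (2003). Multivariate versions of that argument, such as Gunsilius (2018), assume that the relevant map belongs to a class in which the transport between two given distributions is unique. We impose no such restriction. Combining Slutsky symmetry with nonlinear income effects, as we do in Section 5, is an idea used for equilibrium data by Chiappori, Ekeland, Kübler, and Polemarchakis (2004).

**Money pumps and optimal transport.** Our money pumps are the revealed preference cycles of Echenique, Lee, and Shum (2011). Proposition 4.1 is an ordinal counterpart of the uniqueness of cyclically monotone couplings (Brenier, 1991; McCann, 1995). See Nöldeke and Samuelson (2018) and Rankin (2020) for related theory without quasilinearity. The use of ergodic theory to extract cycles from couplings appears in Beiglböck (2015).

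**Outline of the paper.** Section 2 describes the model and Section 3 identifies expansion paths. Sections 4 and 5 identify preferences. Section 6 treats estimation and Section 7 concludes. Proofs are in the Appendix.

## 2 The Model

### 2.1 Utility and expansion paths

There are $L\geq2$ goods and the consumption space is $X=\mathbb R^L_{++}$. Let $\Delta=\{q\in\mathbb R^L_{++}:\sum_i q_i=1\}$. For $p\gg0$ write $\bar p=p/\sum_i p_i$.

**Definition 1.** A function $U:X\to\mathbb R$ is *regular* if

1. it is $C^\infty$ and $\nabla U\gg0$;
2. $z\cdot D^2U(x)z<0$ whenever $z\neq0$ and $z\cdot\nabla U(x)=0$;
3. each set $\{y\in X:U(y)\geq U(x)\}$ is closed in $\mathbb R^L$;
4. the demand for every good has a strictly positive income derivative.

Items 1–3 are the usual conditions for smooth preferences. Put $n(x)=\nabla U(x)/\sum_iU_i(x)$, where $U_i=\partial U/\partial x_i$. Marshallian demand is then a diffeomorphism from $\Delta\times(0,\infty)$ onto $X$, with inverse $x\mapsto(n(x),n(x)\cdot x)$, and Hicksian demand $h(q,u)$ is smooth (Debreu, 1972; Mas-Colell, 1985).

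The *expansion path* of $q$ is $E(q)=\{x:n(x)=q\}$. It starts at the origin and, by item 4, has a strictly positive tangent vector $a(x)$, which spans the kernel of $Dn(x)$. Hence, for each $p\gg0$, the map $x\mapsto(n(x),p\cdot x)$ is a diffeomorphism from $X$ onto $\Delta\times(0,\infty)$. In particular, (1) has a unique solution.

### 2.2 The data

True prices $p\gg 0$, income $w>0$, and perceived prices $q\in\Delta$ are random. Let $\mu$ be the distribution of $p$.

**Assumption 1.** Conditional on $p$, the variables $q$ and $w$ are independent.

Write $\kappa_p$ for the distribution of $q$ given $p$. A *consumer* is a pair $(U,\kappa)$ with $U$ regular. His *data* $\pi_0$ are the distribution of $(p,x)$, where $x$ solves (1). Income is observed, since $w=p\cdot x$. Two consumers are *observationally equivalent* if they have the same data. Objects belonging to a second consumer $(\tilde U,\tilde\kappa)$ carry a tilde.

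**Assumption 2.** The relative price vector $\bar p$ has a density on $\Delta$. Conditional on $p$, income has a density $g(\cdot\,|\,p)$ that is positive on an open interval $I_p$ and zero elsewhere.

We say that income has *full range* if $I_p=(0,\infty)$ for all $p$.

Let $f(p,\cdot)$ be the density of the absolutely continuous part of the distribution of $x$ given $p$. The *observed region* $O$ is the interior of the support of the measure on $X$ with density $\int f(p,x)\,d\mu(p)$.

**Assumption 3.** With probability one, $x$ lies in $\overline O$, the closure of $O$ in $X$.

Under Assumption 3, $O$ is simply the interior of the support of consumption. Assumptions 2 and 3 concern only the data, so they pass to any observationally equivalent consumer.

Let $k(p,\cdot)$ be the density of the absolutely continuous part of $\kappa_p$. The Jacobian determinant of $x\mapsto(n(x),p\cdot x)$ is linear in $p$ and vanishes exactly when $p\cdot a(x)=0$. A change of variables therefore gives, almost everywhere,

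$$f(p,x)=g(p\cdot x\,|\,p)\;k(p,n(x))\;J(x)\;p\cdot a(x), \tag{2}$$

where $J$ is smooth, positive, and independent of $p$.

When income has full range, (2) shows that $O=n^{-1}(Q)$, where $Q$ is the interior of the support of the measure with density $\int k(p,q)\,d\mu(p)$. In that case $O$ is a union of expansion paths, and Assumption 3 says that $q\in\overline Q$ almost surely.

### 2.3 Examples

Suppose that prices $(p^t)$ are stationary, that prices at any two distinct dates have a joint density, and that the density of $\bar p^t$ is positive on an open set and zero elsewhere. Suppose also that income has full range and is independent of prices and perceptions. Then Assumptions 1–3 hold in each of the three models proposed by LPQ:

- the consumer uses the prices of $j\geq1$ periods ago;
- he independently fails to update his perception with probability $\beta\in(0,1)$;
- he draws a forecast from the distribution of $p^t$ given $p^{t-j}$.

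In all three, $q$ has the same distribution as $\bar p$, which we write as $q\sim\bar p$. The second model shows why we allow $\kappa_p$ to have a singular part.

The assumptions also allow biased perceptions. For instance, $q$ may be proportional to $(\varepsilon_1p_1,\dots,\varepsilon_Lp_L)$, where the errors have an arbitrary positive density on $\mathbb R^L_{++}$ that may depend on $p$.

## 3 Identifying Expansion Paths

**Theorem 3.1.** *Suppose that Assumptions 1–3 hold and income has full range. If $(U,\kappa)$ and $(\tilde U,\tilde\kappa)$ are observationally equivalent, then*

$$E(n(x))=\tilde E(\tilde n(x))\qquad\text{for all }x\in O.$$

To see the source of identification, suppose for a moment that $k$ is known not to depend on $p$. By (2), $f/g$ is then linear in $p$, and its coefficient vector is tangent to the expansion path. In general, this linear factor is multiplied by an unknown function of $p$. All we know is that the unknown function is constant along the paths that we are trying to find.

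The proof has a local part and a global part. Locally, we compare the two versions of (2) and differentiate along both families of paths. This eliminates the unknown densities and leaves an identity between rational functions of $p$. Its poles show that, wherever the two families disagree, the direction of each family is stationary along one of the two families (Lemma 1).

Globally, this leaves only two possibilities. Either one family consists of rays and the other is invariant under scaling, or both families are generated by the chords of common curves. Now raise income along one consumer's paths and lower it along the other's. This preserves the distribution of purchases, so repeating it brings almost every bundle back close to its starting point. We show that in both cases such a return contradicts utility maximization.

## 4 Money Pumps and Preference Recovery

A set $\mathcal D\subseteq\Delta\times X$ *contains a money pump* if there are $(p_0,x_0),\dots,(p_m,x_m)\in\mathcal D$ such that, with $x_{m+1}=x_0$,

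$$p_i\cdot(x_i-x_{i+1})\geq0\qquad\text{for all }i,$$

and at least one inequality is strict. Choices that maximize a regular utility function contain no money pump.

Let $\rho$ be a distribution on $\Delta$, and let $\pi$ be a distribution on $\Delta\times\Delta$ with both marginals equal to $\rho$. We read a pair $(\tilde q,q)$ in the support of $\pi$ as an assignment of the prices $\tilde q$ to the path $E(q)$. The implied choices are

$$\mathcal D(\pi)=\{(\tilde q,x):(\tilde q,q)\in\operatorname{Spt}(\pi),\ x\in E(q)\}.$$

**Proposition 4.1.** *Let $U$ be regular and let $\pi$ have equal marginals. Then $\mathcal D(\pi)$ is free of money pumps if and only if $\pi$ is concentrated on the diagonal.*

The proof trades the consumer along a chain of revealed preferences until his bundle contains more of every good than the one he started with.

Say that perceptions are *calibrated* if $p$ has a finite mean and $\mathbf E[p\,|\,q]$ is proportional to $q$. This holds whenever $q$ is proportional to the posterior mean of $p$ given some signal.

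**Theorem 4.1.** *Suppose that Assumptions 1–3 hold and income has full range. Let $(U,\kappa)$ and $(\tilde U,\tilde\kappa)$ be observationally equivalent, and suppose that either*

1. *both consumers satisfy $q\sim\bar p$, or*
2. *both have calibrated perceptions.*

*Then $\tilde n=n$ on $\overline O$, and $\tilde\kappa_p=\kappa_p$ for $\mu$-almost every $p$. If $O$ is connected, then $\tilde U$ is a strictly increasing transformation of $U$ on $\overline O$.*

In case 1, the path $E(\bar p)$ lies in $\overline O$ almost surely. So if $O$ is connected, the data also determine the money wasted at almost every observation, namely $p\cdot x-p\cdot h(\bar p,U(x))$.

## 5 Biased Perceptions

We now drop the conditions that link $q$ to $p$, together with the full range of income. Some restriction on $U$ is unavoidable, because all homothetic preferences share the same expansion paths. We show that a generic restriction is enough.

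Scale $a$ so that its entries sum to one. Write $\partial_z$ for differentiation along a vector field $z$, and let $\theta_i=U_i/U_L$ for $i<L$.

**Definition 2.** A regular $U$ has *rich income effects at $x$* if the following conditions hold.

**(R1)** At $x$, we have $\partial_aa\neq0$ and $Da$ has rank $L-1$. Moreover, if $\zeta$ is a smooth nonzero field spanning $\ker Da$ near $x$, then neither $\partial_\zeta\zeta$ nor $\partial_a\zeta$ is a multiple of $\zeta$ at $x$.

**(R2)** The linear system

$$\sum_{i=1}^{L-1}\Xi_i\wedge\partial_a^m\nabla\theta_i(x)=0,\qquad m=0,1,\dots,L^2, \tag{3}$$

in the unknowns $\Xi_1,\dots,\Xi_{L-1}\in\Lambda^2\mathbb R^L$ has a one-dimensional space of solutions.

We say that $U$ has *rich income effects* if this holds on a dense subset of $X$.

Condition (R1) excludes directly the degenerate cases left open by the local part of the proof of Theorem 3.1. System (3) expresses Slutsky symmetry along an expansion path. The true prices always give the solution $\Xi_i=(\theta,1)\wedge e_i$, where $e_i$ is the $i$th unit vector. Condition (R2) says that this is the only solution up to scale.

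**Theorem 5.1.** *Suppose that $L\geq3$, Assumptions 1–3 hold, and $U$ has rich income effects. If $(\tilde U,\tilde\kappa)$ is observationally equivalent to $(U,\kappa)$, then $\tilde n=n$ on $\overline O$, and $\tilde\kappa_p=\kappa_p$ for $\mu$-almost every $p$.*

The rival $\tilde U$ may be any regular function, and the intervals $I_p$ may be arbitrarily short. Since $\kappa$ is identified, the hypothesis $q\sim\bar p$ can be checked against the data.

For the next result, give $C^\infty(X)$ the Whitney topology, in which it is a Baire space (Golubitsky and Guillemin, 1973, Chapter II). The regular functions form an open subset of this space.

**Proposition 5.1.** *Let $L\geq3$. The set of functions with rich income effects contains a countable intersection of open dense subsets of the regular functions.*

## 6 Asymptotics

Suppose that we observe $(p^t,x^t)_{t\leq T}$, with empirical distribution $\pi_T$. A candidate $U$ implies the perceived prices $n_U(x^t)$. We choose $U$ so that these behave as the model requires.

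Let $W$ be the optimal transport distance with cost $\min\{1,\|y-y'\|\}$, which metrizes weak convergence. For a distribution $\pi$ of $(p,x)$, define two losses:

- $\mathcal L_1(U,\pi)$ is the $W$-distance between the distribution of $((p,n_U(x)),\,p\cdot x)$ and the product of its two marginals;
- $\mathcal L_2(U,\pi)$ is the $W$-distance between the distributions of $n_U(x)$ and $\bar p$.

**Theorem 6.1.** *Let $(p^t,w^t,q^t)$ be stationary and ergodic, with $w^t$ independent of $(p^t,q^t)$, and let Assumptions 2 and 3 hold. Let $\mathcal U$ be a set of regular functions that contains the true function $U_0$, and suppose that $\{n_U:U\in\mathcal U\}$ is compact under locally uniform convergence. Suppose that either*

1. *income has full range, $q\sim\bar p$, and $\mathcal L=\mathcal L_1+\mathcal L_2$; or*
2. *$L\geq3$, $U_0$ has rich income effects, and $\mathcal L=\mathcal L_1$.*

*If $U_T\in\mathcal U$ minimizes $\mathcal L(\cdot,\pi_T)$ to within $1/T$, then almost surely $n_{U_T}\to n_{U_0}$ uniformly on compact subsets of $O$.*

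## 7 Conclusion

When perceptions are dispersed and independent of income given prices, smooth preferences with normal goods can be recovered from mistaken choices. With full range of income, this holds for every regular utility function under the distributional assumption of LPQ. With three or more goods, it holds for generic utility functions without that assumption and on any interval of incomes.

The analysis concerns a single preference, so it does not separate misperception from variation in tastes. We have not established a rate of convergence or an efficient algorithm for the estimator. We also do not know whether Theorem 3.1 holds for every regular utility function when the range of income is bounded.

# Appendix

## A Proofs

### A.1 Preliminaries

Fix two observationally equivalent consumers and a vector $p^0\gg0$, and put $t(x)=p^0\cdot x$. Let $a$ and $b$ be the tangent fields of the expansion paths of $U$ and $\tilde U$, scaled so that $p^0\cdot a=p^0\cdot b=1$. We call these paths *$a$-curves* and *$b$-curves*, and parametrize them by $t\in(0,\infty)$.

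The flows $\varphi^s$ of $a$ and $\psi^s$ of $b$ are defined at $x$ for all $s>-t(x)$, and each raises $t$ by $s$. Points of $X$ tend to the origin as $t\to0$, so a path that is straight throughout is a ray.

Write $M=Da$ and $N=Db$, so that $\partial_za=Mz$ and $\partial_zb=Nz$. Since $p^0\cdot Mz=0$, the vector $Mz$ is a multiple of $a$ only if it is zero. Thus $Mz=0$ says that the direction of $a$ is stationary along $z$, a property that does not depend on $p^0$. The same holds for $N$. Let

$$\Omega=\{x\in O:a(x)\neq b(x)\}.$$

We use one consequence of curvature. Suppose that $y\gg0$ is not a multiple of $a=a(x)$, and put $q=n(x)$ and $\ell=Dn(x)y$. Then

$$\frac{\ell\cdot y}{q\cdot y}<\frac{\ell\cdot a}{q\cdot a}. \tag{4}$$

Indeed, $z=y-\frac{q\cdot y}{q\cdot a}a$ is nonzero and orthogonal to $q$, and $Dn\,z=\ell$. So $\ell\cdot z=z\cdot D^2Uz/\sum_iU_i<0$, which is (4).

We also use the Poincaré recurrence theorem. If a Borel map of a separable metric space preserves a finite measure, then almost every point is *recurrent*, meaning that a subsequence of its iterates converges to it.

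**Lemma 1.** *Under Assumptions 1 and 2, at every point of $\Omega$,*

$$(Ma=0\ \text{ or }\ Mb=0)\qquad\text{and}\qquad(Na=0\ \text{ or }\ Nb=0).$$

*Proof.* By symmetry, it suffices to show that the open set $Z=\{x\in\Omega:Ma\neq0,\ Mb\neq0\}$ is empty. Suppose that it is not.

For $\mu$-almost every $p$, equation (2) gives

$$F(x):=\tilde k(p,\tilde n(x))=k(p,n(x))\,\frac{J(x)\;p\cdot a(x)}{\tilde J(x)\;p\cdot b(x)}$$

almost everywhere on the open set $X_p=\{x:p\cdot x\in I_p\}$. The functions $k(p,n(\cdot))$ and $\tilde k(p,\tilde n(\cdot))$ are locally integrable. In the sense of distributions, they are annihilated by $\partial_a$ and $\partial_b$ respectively. Hence, on $X_p$,

$$\partial_bF=0,\qquad\partial_aF=rF,\qquad\text{where }\ r(p,x)=\partial_a\log\frac{J\;p\cdot a}{\tilde J\;p\cdot b}.$$

Define $Y_0=a$ and $Y_{m+1}=[b,Y_m]$, so that $\partial_{Y_{m+1}}=\partial_b\partial_{Y_m}-\partial_{Y_m}\partial_b$. These fields do not depend on $p$. By induction,

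$$\partial_{Y_m}F=(\partial_b^mr)\,F.$$

The $L+1$ vectors $Y_0,\dots,Y_L$ are linearly dependent. Their rank is constant near a point at which it is maximal over $Z$. So on some nonempty open $V\subseteq Z$ there are smooth functions $c_0,\dots,c_L$, never all zero, with $\sum_mc_mY_m=0$.

Put $P(p,x)=\sum_mc_m(x)\,\partial_b^mr(p,x)$. Then $PF=0$ almost everywhere on $V\cap X_p$, and hence $Pf=0$ almost everywhere on $V$. Since $V\subseteq O$, we have $\int\!\int_Vf\,dx\,d\mu>0$. By Fubini's theorem, there is an $x\in V$ such that $P(\cdot,x)$ vanishes on a set of positive $\mu$-measure. But $P(\cdot,x)$ is rational and homogeneous of degree zero, and $\bar p$ has a density. So $P(\cdot,x)$ is the zero rational function on $\mathbb R^L$.

Let $m$ be the largest index with $c_m(x)\neq0$. Differentiation gives

$$\partial_b^mr=(-1)^m\,m!\,\frac{(p\cdot Ma)(p\cdot Mb)^m}{(p\cdot a)^{m+1}}+\frac{\text{a polynomial in }p}{(p\cdot a)^m(p\cdot b)^{m+1}}.$$

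None of $b$, $Ma$, and $Mb$ is a multiple of $a$. So some $p\in\mathbb R^L$ is orthogonal to $a$ and to none of these three vectors. At this $p$, the rational function $(p\cdot a)^{m+1}P(p,x)$ has a nonzero value, a contradiction. ∎

### A.2 Section 3 Proofs

**Proof of Theorem 3.1.** Since income has full range, $O$ is invariant under both flows. It therefore suffices to show that $\Omega$ is empty. Define the following open subsets of $\Omega$, none of which depends on $p^0$:

$$A=\{Ma\neq0\},\quad B=\{Mb\neq0\},\quad\tilde A=\{Nb\neq0\},\quad\tilde B=\{Na\neq0\}.$$

By Lemma 1, $A\cap B=\tilde A\cap\tilde B=\varnothing$. Differentiation shows that, on any open set,

$$Mb=0\Rightarrow\partial_bM=-MN,\qquad Nb=0\Rightarrow\partial_bN=-N^2,\qquad Ma=0\Rightarrow\partial_aM=-M^2. \tag{5}$$

Let $\nu_{p,w}$ be the image of $\kappa_p$ under the map that sends $q$ to the solution of (1). It is weakly continuous in $w$. Observational equivalence therefore gives $\nu_{p,w}=\tilde\nu_{p,w}$ for all $w$, for $\mu$-almost every $p$. If we take such a $p$ as $p^0$, then both $\varphi^s$ and $\psi^s$ carry $\nu_{p,w}$ to $\nu_{p,w+s}$. So $\Theta_s=\psi^{-s}\circ\varphi^s$ preserves $\nu_{p,w}$. Every nonempty open subset of $O$ has positive probability, and we obtain the following.

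> **(Recurrence)** For each nonempty open $V\subseteq O$, we can choose $p^0$ and $w$ so that, for every $s>0$, the set $V\cap\{t=w\}$ contains a recurrent point of $\Theta_s$.

**Step 1.** *$\Omega$ is invariant under both flows.*

Let $c=a-b$. On $\Omega$, one of $Ma$ and $Mb$ is zero and the other is $\pm Mc$. The same holds for $N$. So $\|\partial_ac\|$ and $\|\partial_bc\|$ are at most $(\|M\|+\|N\|)\|c\|$. By Gronwall's inequality, $c$ cannot reach zero along either flow.

**Step 2.** *The interior $R$ of $\{x\in\Omega:b(x)=x/t(x)\}$ is empty.*

We first show that $R$ is closed in $\Omega$. Let $y\in\Omega\cap\overline R$. By continuity, $N(y)z=(z-(p^0\cdot z)b)/t$ for all $z$. So $N(y)$ has rank $L-1$, which is the largest possible, and $N(y)a\neq0$. On a neighborhood $V$ of $y$ we therefore have $V\subseteq\tilde B$ and $\ker N=\operatorname{span}(b)$.

Follow the $b$-curve through a point of $V$ in either direction. While it remains in $\tilde B$, the vector $b$ is constant, and (5) gives $\frac d{dt}(Nz)=-N(Nz)$ for every fixed $z$. So $\ker N=\operatorname{span}(b)$ up to and including any first exit point. That point lies in $\Omega$ by Step 1, so $Na\neq0$ there. The curve therefore never leaves $\tilde B$. It is straight, hence a ray, and so $V\subseteq R$.

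Thus $R$ is open and closed in $\Omega$. It is consequently invariant under both flows, and in particular it is a cone.

Next, $R\cap B=\varnothing$. Along an $a$-curve in $R\cap B$ we have $Ma=0$, so (5) gives $\frac d{dt}(Mx)=-M(Mx)$. Hence $Mx=tMb$ never reaches zero, and the curve stays in $B$. It is then straight, so $a=x/t=b$ on it, which is impossible in $\Omega$.

We conclude that $Mx=0$ on $R$. So if $\gamma$ is an $a$-curve in $R$, every positive multiple of $\gamma$ is also an $a$-curve. This means that $n(\lambda\gamma(t))$ does not depend on $t$. Hence neither do $q=n(\gamma(t))$ and $\ell=Dn(\gamma(t))\gamma(t)$. By (4),

$$\frac d{dt}\,\frac{\ell\cdot\gamma}{q\cdot\gamma}=\frac{q\cdot a}{q\cdot\gamma}\left(\frac{\ell\cdot a}{q\cdot a}-\frac{\ell\cdot\gamma}{q\cdot\gamma}\right)>0.$$

The $m$th iterate of $\gamma(w)$ under $\Theta_w$ is $2^{-m}\gamma(2^mw)$. The continuous function $y\mapsto\ell\cdot y/q\cdot y$ increases strictly along these iterates. So, whatever $p^0$ and $w$ are, no point of $R\cap\{t=w\}$ is recurrent for $\Theta_w$. By (Recurrence), $R$ is empty.

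**Step 3.** *On $A\cup\tilde A$ we have $Mb=Na=0$. The set $A$ is invariant under $\psi$, and $\tilde A$ is invariant under $\varphi$.*

Suppose that $x\in A\cap\tilde B$. Then $x$ belongs to the open set $C=\Omega\setminus\operatorname{cl}(B\cup\tilde A)$, on which $Mb=Nb=0$. Suppose that the $b$-curve through $x$ first leaves $C$, in either direction, at a point $y$. Then $y\in\Omega$.

On the closed arc from $x$ to $y$, the vectors $a$ and $b$ are constant, and $(M,N)$ solves the polynomial system $\dot M=-MN$, $\dot N=-N^2$. So $Ma$ and $Na$ are real-analytic functions of $t$ on this closed arc. Both are nonzero at $x$, so neither vanishes to infinite order at $y$.

However, $Ma$ vanishes on the open set $B$, so all of its derivatives vanish on the closure of $B$. Likewise, all derivatives of $Na$ vanish on the closure of $\tilde A$. Hence $y\in C$, a contradiction.

The $b$-curve through $x$ therefore stays in $C$ and is a ray. This shows that the open set $A\cap\tilde B$ is contained in $R$, and so it is empty. Exchanging the two consumers gives $\tilde A\cap B=\varnothing$. With Lemma 1, this proves the first claim.

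On $A$, (5) now gives $\partial_b(Ma)=-MNa+M(Mb)=0$. So $Ma$ is constant along a $b$-curve in $A$, and the curve cannot leave $A$. The claim for $\tilde A$ is symmetric.

**Step 4.** *Let $S$ and $\Sigma$ be compact intervals containing $0$, with $t(y)+s+\sigma>0$ on $S\times\Sigma$. Suppose that $\varphi^sy$ and $\psi^\sigma y$ lie in $A\cup\tilde A$ for all $s\in S$ and $\sigma\in\Sigma$. Then $z=\varphi^s\psi^\sigma y$ lies in $\Omega$ and satisfies*

$$z=\varphi^sy+\psi^\sigma y-y,\qquad a(z)=a(\varphi^sy),\qquad b(z)=b(\psi^\sigma y).$$

Step 1 gives $z\in\Omega$. Put $\xi=\partial z/\partial\sigma-b(z)$, $v_1=(Mb)(z)$, and $v_2=(Na)(z)$. Then $\xi=v_1=0$ when $s=0$, and $v_2=0$ when $\sigma=0$. Using (5) on $B$ and on $\tilde B$,

$$\begin{aligned}
\partial\xi/\partial s&=M\xi+v_1-v_2&&\text{everywhere},\\
\partial v_1/\partial s&=M(v_2-v_1)&&\text{where }v_1\neq0,\\
\partial v_2/\partial\sigma&=N(v_1-v_2)+D(Na)\,\xi&&\text{where }v_2\neq0.
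\end{aligned}$$

Let $\delta=\|\xi\|+\|v_1\|+\|v_2\|$. Integrate each equation from the last zero of the function concerned. By compactness, there is a constant $C_0$ such that

$$\delta(s,\sigma)\leq C_0\left|\int_0^s\delta(s',\sigma)\,ds'\right|+C_0\left|\int_0^\sigma\delta(s,\sigma')\,d\sigma'\right|.$$

The maximum of $\delta\,e^{-4C_0(|s|+|\sigma|)}$ is therefore at most half of itself, so $\delta=0$. It follows that $a(z)$ does not depend on $\sigma$ and $b(z)$ does not depend on $s$. Integrating $\partial z/\partial s=a(\varphi^sy)$ gives the formula for $z$.

**Step 5.** *If $A$ is nonempty, then so is $A\cap\tilde A$.*

Let $y\in A$. Its whole $b$-curve lies in $A$. For $s<0$ near zero, Step 4 applies for all $\sigma\in(-t(y)-s,0]$. As $\sigma\downarrow-t(y)-s$, the point $z$ tends to the origin, and so

$$\varphi^sy+\psi^{-t(y)-s}y=y.$$

Differentiating twice in $s$ gives $(Nb)(\psi^{-t(y)-s}y)=-(Ma)(\varphi^sy)\neq0$. Hence $\psi^{-t(y)-s}y\in A\cap\tilde A$.

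**Step 6.** *Let $\alpha$ be an $a$-curve that meets $A\cap\tilde A$, and let $z(\sigma,s)=\alpha(s)-\alpha(\sigma)$. For all $0<\sigma<s$,*

$$z(\sigma,s)\in\Omega,\qquad a(z(\sigma,s))=\alpha'(s),\qquad b(z(\sigma,s))=\alpha'(\sigma). \tag{6}$$

By Step 3, $\alpha$ lies in $\tilde A$. The set $G=\{\tau:\alpha''(\tau)\neq0\}=\{\tau:\alpha(\tau)\in A\}$ is nonempty. Take $\tau\in G$, and let $\beta$ be the $b$-curve through $\alpha(\tau)$. It lies in $A$.

For $0<\sigma<\tau$ and $s>\sigma$, Step 4 shows that $\alpha(s)+\beta(\tau-\sigma)-\alpha(\tau)$ is a point of $\Omega$ at which $a=\alpha'(s)$ and $b=\beta'(\tau-\sigma)$. Letting $s\downarrow\sigma$ gives $\beta(\tau-\sigma)=\alpha(\tau)-\alpha(\sigma)$. This proves (6) whenever $\sigma<\tau^*:=\sup G$.

Suppose that $\tau^*<\infty$, and fix $s>\tau^*$. The points $z(\sigma,s)$ with $\sigma<\tau^*$ lie on a single $b$-curve in $\Omega$. So does their limit $z(\tau^*,s)$, at which $t=s-\tau^*>0$. But at that point $a=\alpha'(s)=\alpha'(\tau^*)=b$, a contradiction. So $\tau^*=\infty$.

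**Step 7.** *$A\cap\tilde A$ is empty.*

Otherwise, by (Recurrence), we can choose $p^0$ and a point $y\in A\cap\tilde A$ that is recurrent for $\Theta_1$. Write $y=\alpha(w)$, where $\alpha$ is its $a$-curve, and set $\alpha(0)=0$.

By (6), which extends to $\sigma=0$ by continuity, $\varphi$ increases the second argument of $z(\sigma,s)$ and $\psi$ decreases the first. So $\Theta_1^my=z(m,w+m)$. Choose $m_j\to\infty$ with $\Theta_1^{m_j}y\to y$. Continuity of the flows gives

$$z(\sigma+m_j,\,s+m_j)\to z(\sigma,s)\qquad\text{for all }0<\sigma<s. \tag{7}$$

The vector $q(\sigma)=n(z(\sigma,s))$ does not depend on $s$, and $q'(\sigma)=-(Dn\,b)(z(\sigma,s))$. For all $\sigma,s>0$ define

$$K(\sigma,s)=\frac{q'(\sigma)\cdot\alpha'(s)}{q(\sigma)\cdot\alpha'(s)}-\frac{q'(\sigma)\cdot\alpha'(\sigma)}{q(\sigma)\cdot\alpha'(\sigma)}.$$

Inequality (4), applied to the vector $b$ at the point $z(\sigma,s)$, says that

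$$K(\sigma,s)<0\qquad\text{for }\sigma<s. \tag{8}$$

By (7), the values of $\alpha'$, $q$, and $q'$ at $\sigma+m_j$ converge to their values at $\sigma$. So, for all $\sigma,s>0$,

$$K(\sigma,s+m_j)\to K(\sigma,s)\qquad\text{and}\qquad K(\sigma+m_j,s)\to K(\sigma,s). \tag{9}$$

The first limit and (8) show that $K\leq0$ everywhere.

We next use cost minimization. Fix $s<\sigma$ and $\epsilon>0$, and let $x=z(s,s+\epsilon)$. For $r\in[s,\sigma]$, let $x_r=h(q(r),U(x))$ and $e(r)=q(r)\cdot x_r$. Then $x_s=x$ and $e(r)\leq q(r)\cdot x$. By Shephard's lemma,

$$\int_s^\sigma\frac{q'(r)\cdot x_r}{q(r)\cdot x_r}\,dr=\log\frac{e(\sigma)}{e(s)}\leq\log\frac{q(\sigma)\cdot x}{q(s)\cdot x}=\int_s^\sigma\frac{q'(r)\cdot x}{q(r)\cdot x}\,dr.$$

Since $x_r\in E(q(r))$, we have $x_r=z(r,r+\epsilon_r)$ with $\epsilon_r=t(x_r)$. The bound on $e(r)$ shows that $\epsilon_r\to0$ uniformly in $r$ as $\epsilon\to0$. Hence $x_r/\epsilon_r\to\alpha'(r)$ uniformly, while $x/\epsilon\to\alpha'(s)$. In the limit,

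$$\int_s^\sigma K(r,s)\,dr\geq0.$$

As $K$ is continuous and nonpositive, $K(r,s)=0$ whenever $r>s$. The second limit in (9) then gives $K=0$ everywhere, which contradicts (8).

We can now finish. By Steps 5 and 7, $A$ is empty, and by symmetry so is $\tilde A$. By Step 1, both paths through any point of $\Omega$ are then straight throughout. So $a=x/t=b$ at that point, which shows that $\Omega$ is empty. ∎

### A.3 Section 4 Proofs

**Proof of Proposition 4.1.** If $\pi$ is concentrated on the diagonal, then $\mathcal D(\pi)$ consists of choices that maximize $U$, and so it contains no money pump.

Otherwise, since the marginals are equal, there is a stationary Markov chain $(q_m)_{m\geq0}$ in which each pair $(q_{m+1},q_m)$ has distribution $\pi$. Apply the recurrence theorem to the shift map. With positive probability, all of these pairs lie in $\operatorname{Spt}(\pi)$, we have $q_1\neq q_0$, and $q_{m_j}\to q_0$ for some $m_j\to\infty$. Fix such a realization.

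Choose $x_0\in E(q_0)$. Inductively, let $x_{m+1}$ be the point of $E(q_{m+1})$ that satisfies

$$q_{m+1}\cdot x_{m+1}=q_{m+1}\cdot x_m.$$

Then $(q_{m+1},x_m)\in\mathcal D(\pi)$ for every $m$. The bundle $x_{m+1}$ uniquely maximizes $U$ on a budget set that contains $x_m$. So $U(x_m)$ is nondecreasing in $m$, and $U(x_1)>U(x_0)$. By normality, for large $j$,

$$x_{m_j}\geq h(q_{m_j},U(x_1))\longrightarrow h(q_0,U(x_1))\gg x_0.$$

Hence $x_m\gg x_0$ for some $m$, and $(q_1,x_0),\dots,(q_{m+1},x_m)$ is a money pump. ∎

**Proof of Theorem 4.1.** The set $\Gamma=\{(\tilde q,q):\tilde E(\tilde q)=E(q)\}$ is closed in $\Delta\times\Delta$. By Theorem 3.1 and Assumption 3, $(\tilde n(x),n(x))\in\Gamma$ almost surely.

In case 1, the distribution $\pi$ of $(\tilde n(x),n(x))$ has equal marginals, and its support lies in $\Gamma$. So $\mathcal D(\pi)$ consists of choices that maximize $\tilde U$, and it contains no money pump. Proposition 4.1 gives $\tilde n(x)=n(x)$ almost surely.

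In case 2, note that on $\Gamma$ each coordinate is a continuous function of the other. So $\mathbf E[p\,|\,\tilde n(x)]=\mathbf E[p\,|\,n(x)]$, and calibration again gives $\tilde n(x)=n(x)$ almost surely.

In both cases, the conditional distributions $\tilde\kappa_p$ and $\kappa_p$ agree, and $\tilde n=n$ on $\overline O$ by continuity.

If $O$ is connected, then so is $Q=n(O)$. For $q\in Q$, the gradient of $\tilde U$ at $h(q,u)$ is proportional to $q$, and so it is orthogonal to the price derivatives of $h$. Thus $\tilde U(h(q,u))$ does not depend on $q\in Q$. It is continuous and strictly increasing in $u$. This proves the last claim on $O$, and by continuity on $\overline O$. ∎

### A.4 Section 5 Proofs

**Proof of Theorem 5.1.** Take $p^0=(1,\dots,1)$. Condition (R1) is open in $x$. So if $\Omega$ is nonempty, (R1) holds on a nonempty open $V\subseteq\Omega$. On $V$ we have $Ma\neq0$, and Lemma 1 gives $Mb=0$. Thus $b$ spans $\ker M$ on $V$, and we may take $\zeta=b$. Then (R1) gives $Nb\neq0$ and $Na\neq0$, contrary to Lemma 1. Hence $a=b$ on $O$.

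Now let $x\in O$ satisfy (R2). The map $\theta$ has rank $L-1$ and its kernel is spanned by $a$. Since $a=b$, we can write $\nabla\tilde U/\tilde U_L=\Phi(\theta)$ near $x$, where $\Phi$ is smooth and $D\Phi$ has rank $L-1$. Let $\Phi_{,i}=\partial\Phi/\partial\theta_i$.

The one-form $\omega=\Phi(\theta)\cdot dx$ is a multiple of $d\tilde U$, so $\omega\wedge d\omega=0$. That is,

$$\sum_{i<L}(\Phi\wedge\Phi_{,i})\wedge\nabla\theta_i=0.$$

Each $\Phi\wedge\Phi_{,i}$ is constant along $a$. Differentiating along $a$ therefore shows that $\Xi_i=\Phi\wedge\Phi_{,i}$ solves (3). Each $\Xi_i$ is nonzero, because the last entry of $\Phi$ is 1, while $\Phi_{,i}$ is nonzero with last entry 0.

The same calculation for $U$ gives the solution $(\theta,1)\wedge e_i$. By (R2), the two solutions are proportional. So $\Phi$ belongs to the plane spanned by $(\theta,1)$ and $e_i$, for every $i<L$. As $L\geq3$, these planes meet only in the line through $(\theta,1)$. Hence $\tilde n(x)=n(x)$.

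Such points $x$ are dense in $O$, so $\tilde n=n$ on $\overline O$. Assumption 3 then gives $\tilde\kappa_p=\kappa_p$ for almost every $p$. ∎

**Proof of Proposition 5.1.** We first check that regularity is an open condition. Items 1, 2, and 4 of Definition 1 are open conditions on the first two derivatives of $U$ at each point. For item 4, this is because it says that $\ker Dn$ contains a strictly positive vector. Item 3 passes from $U$ to any continuous $V$ that satisfies $U(x/2)<V(x)<U(2x)$ for all $x$.

Fix $x$. The field $a$ is the normalized vector of cofactors of $D\theta$. So $a$, $\theta$, and their derivatives at $x$ are rational functions of finitely many derivatives of $U$ at $x$, and these functions do not otherwise depend on $x$. Let $\zeta$ be the vector of cofactors of the first $L-1$ rows of $Da$. Then (R1) is equivalent to

$$\|\partial_aa\|^2\,\|\zeta\wedge\partial_\zeta\zeta\|^2\,\|\zeta\wedge\partial_a\zeta\|^2\neq0.$$

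System (3) always has a nonzero solution. So (R2) is equivalent to the nonvanishing of the sum of squares of its minors of order one less than the number of unknowns.

Each condition thus says that a certain rational function of the derivatives of $U$ is nonzero. We show by example that neither function vanishes identically. The examples need only be smooth functions, defined near some point, at which these expressions make sense.

*An example for (R1).* Let $U=v(x_1)+\sum_{i\geq2}\log x_i$, where $v'(x_1)=\exp(e^{-x_1})$. Up to scale,

$$a=(e^{x_1},x_2,\dots,x_L),\qquad\zeta=(1,x_2,\dots,x_L).$$

The first field has an invertible derivative, so its normalization has rank $L-1$. Since $\partial_\zeta a=a$, the field $\zeta$ spans the kernel of the derivative of that normalization. On $X$, the vector $\partial_aa=(e^{2x_1},x_2,\dots,x_L)$ is not a multiple of $a$. Also, $\partial_\zeta\zeta=\partial_a\zeta=(0,x_2,\dots,x_L)$ is not a multiple of $\zeta$. These properties are unaffected by rescaling the fields, so (R1) holds.

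*An example for (R2).* Choose a polynomial curve $u\mapsto(H(u),c(u))$, where $H(u)$ is a symmetric matrix of order $L-1$ and $c(u)\in\mathbb R^{L-1}$. Require that $H(0)=-I$, that $c(0)=0$, and that the derivatives at $0$ of orders $1,\dots,L^2$ span the space of all such pairs.

Near $u=0$, let $\eta'=-H^{-1}c$ with $\eta(0)=0$. Write $x=(y,x_L)$, and define $U$ implicitly near the origin by

$$x_L=U-\tfrac12\,(y-\eta(U))\cdot H(U)\,(y-\eta(U)).$$

Then $\theta=H(U)(y-\eta(U))$. The curve $(\eta(u),u)$ is a level curve of $\theta$, and along it

$$\nabla\theta_i=\sum_{j<L}H_{ij}(u)e_j+c_i(u)e_L.$$

At the origin, system (3) is therefore equivalent to

$$\sum_{i<L}\Xi_i\wedge\Big(\sum_{j<L}H_{ij}e_j+c_ie_L\Big)=0\qquad\text{for all symmetric }H\text{ and all }c.$$

Varying $c$ gives $\Xi_i=e_L\wedge\xi_i$, with $\xi_i\in\operatorname{span}(e_1,\dots,e_{L-1})$. The diagonal entries of $H$ give $\xi_i=\lambda_ie_i$. The off-diagonal entries give $\lambda_i=\lambda_j$. So (R2) holds.

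Consequently, the two conditions hold at $x$ for an open dense set of values of finitely many derivatives of $U$. Any small change in those values can be produced by adding to $U$ a small polynomial multiplied by a fixed compactly supported function that equals 1 near $x$. Such a perturbation is small in the Whitney topology. So the regular functions with rich income effects at $x$ form an open dense set. Intersecting these sets over a countable dense set of points $x$ completes the proof. ∎

### A.5 Section 6 Proofs

**Proof of Theorem 6.1.** By the ergodic theorem, $\pi_T\to\pi_0$ weakly, almost surely. Fix such a realization.

By compactness, every subsequence of $(U_T)$ has a further subsequence along which $n_{U_T}\to n_{U^*}$ locally uniformly, for some $U^*\in\mathcal U$. Along it, the distribution of $(p,n_{U_T}(x),p\cdot x)$ under $\pi_T$ converges weakly to the distribution of $(p,n_{U^*}(x),p\cdot x)$ under $\pi_0$. Hence

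$$\mathcal L(U^*,\pi_0)=\lim\mathcal L(U_T,\pi_T)\leq\lim\big(\mathcal L(U_0,\pi_T)+1/T\big)=\mathcal L(U_0,\pi_0)=0.$$

So under $\pi_0$, income $p\cdot x$ is independent of $(p,n_{U^*}(x))$. Let $\kappa^*_p$ be the distribution of $n_{U^*}(x)$ given $p$. Then $(U^*,\kappa^*)$ satisfies Assumption 1 and has data $\pi_0$. In case 1 it also satisfies $q\sim\bar p$.

Theorem 4.1 in case 1, and Theorem 5.1 in case 2, give $n_{U^*}=n_{U_0}$ on $O$. Since the original subsequence was arbitrary, $n_{U_T}\to n_{U_0}$ uniformly on compact subsets of $O$. ∎
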